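# One convex penalty for all

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which oracle inequalities can be obtained by least squares with a convex penalty. Given any countable family of 1-Lipschitz estimators of a Gaussian mean, linear or not, we show that one convex penalty matches the best of them at every target, up to a factor 4 and the usual logarithmic price for the size of the family. The bound carries over to other convex losses. The method also gives norms that recover sparse low-rank matrices, and low-rank tensors, from the same order of Gaussian measurements as non-convex programs.

KEY WORDS: adaptation, compatibility, convex penalty, optimal transport, oracle

## 1. Introduction

Van de Geer (2007) proved an oracle inequality for the Lasso under a compatibility condition between the $\ell^1$-norm and the design. Some such condition is unavoidable for the Lasso (Dalalyan et al. (2017), Bellec (2018)), and for every coordinate-separable convex penalty (Zhang et al. (2017)). The usual convex penalties also fall short when several structures are present together (Oymak et al. (2015), Mu et al. (2014)). One may therefore suspect that convexity itself limits adaptation.

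We show that it costs only a constant factor. Our main result, in Section 2, is that convex penalized least squares is closed under adaptation: a whole family of penalties can be replaced by a single one, fixed before the responses are seen. The family may even contain arbitrary 1-Lipschitz estimators. We then obtain norms for sparse low-rank matrices and for low-rank tensors. Section 3 passes from Gaussian noise to general convex losses. Proofs are in Section 4.

### 1.1 The model

We observe
$$Y=f+\sigma\xi ,$$
where $f\in\mathbf R^n$ is the target, $\sigma>0$ is known and $\xi\sim N(0,I)$. The Euclidean norm is written $|\cdot|$. For an estimator $T:\mathbf R^n\to\mathbf R^n$, put
$$R(T,f):=E|T(Y)-f|^2,\qquad D(T,f):=E\langle\sigma\xi,T(Y)\rangle .$$
Thus $R$ is the risk, and $D/\sigma^2$ is the number of degrees of freedom.

### 1.2 The estimators

A *penalty* is a proper, lower semicontinuous, convex function $g:\mathbf R^n\to(-\infty,\infty]$. It defines the estimator
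$$T_g(y):=\arg\min_u\left\{\tfrac12|y-u|^2+g(u)\right\}. \tag{1}$$
Let $\mathcal P$ be the set of all maps $T_g$. By Moreau (1965), $\mathcal P$ consists exactly of the 1-Lipschitz gradients of convex functions.

**Definition** *An estimator $T$ is* nonexpansive *if $|T(y)-T(y')|\le|y-y'|$ for all $y,y'$.*

Examples are the fitted values of the Lasso, the group Lasso and nuclear norm penalization, for any design and any fixed tuning parameter. Others are least squares under convex constraints, linear smoothers of norm at most one, and all averages and compositions of these.

### 1.3 The method

Put a prior on $f$. Transport the marginal law of $Y$ optimally onto the law of the noise, and take the image of $Y$ as the *residual*. By Caffarelli's contraction theorem, the resulting estimator has the form (1). We compare it with any nonexpansive competitor by interpolating between the two residual maps. A minimax argument then removes the prior.

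This proves that the penalties exist. We do not claim that they can be evaluated in polynomial time, or that the fitted vectors are sparse or of low rank.

## 2. An oracle inequality

Let $T_1,T_2,\ldots$ be a finite or countable family of nonexpansive estimators, and let the numbers $L_m$ satisfy $\sum_me^{-L_m}\le1$. The oracle risk is
$$\Delta(f):=\inf_m\left\{R(T_m,f)+\sigma^2L_m\right\}. \tag{2}$$

### 2.1 The result

**Theorem 2.1** *(One penalty for all) There is a penalty $g$ such that*
$$R(T_g,f)\le4\Delta(f)\quad\text{for all } f\in\mathbf R^n. \tag{3}$$
*More generally, fix $0<t<1$ and $\theta\ge0$, and let $c_t:=1+\frac2t\log\frac1{1-t}$. There is a penalty $g$ such that for all $f$,*
$$R(T_g,f)+\theta D(T_g,f)\le\left(1+\frac\theta2\right)\inf_m\left\{c_tR(T_m,f)+\frac2t\sigma^2L_m\right\}. \tag{4}$$

The comparison is with the actual risks of the $T_m$, and there is no condition on the design or on the size of $f$. Since $T_g$ is nonexpansive, Gaussian concentration turns (3) into
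$$|T_g(Y)-f|\le2\sqrt{\Delta(f)}+\sigma\sqrt{2x}$$
with probability at least $1-e^{-x}$.

The theorem has content even for a family with one member.

**Corollary 2.1** *For every nonexpansive $T$, there is a penalty $g$ with $R(T_g,f)\le3R(T,f)$ for all $f$.*

### 2.2 The constants and the Lipschitz condition

**Lemma 2.1** *Let $\sigma=1$.*

*(i) Every nonexpansive $T$ satisfies*
$$\sup_fR(T,f)\ge n+\left(\sqrt n-\sqrt{R(T,0)}\right)_+^2 .$$

*(ii) Let $\Theta_n:=\{0,n^2e_1,\ldots,n^2e_n\}$, with $e_k$ the unit vectors. As $n\to\infty$, every nonexpansive estimator has maximal risk at least $(2-o(1))\log n$ on $\Theta_n$. For each fixed $\eta>0$, there are $(1+\eta)$-Lipschitz estimators whose maximal risk on $\Theta_n$ tends to zero.*

Apply (i) to the family $T_1\equiv0$, $T_2(y)=y$. It shows that the factor in front of $R(T_m,f)$ cannot be less than 2, whereas $c_t\downarrow3$ as $t\downarrow0$. Apply (ii) to the constant estimators with values in $\Theta_n$. It shows that the factor in front of $\sigma^2L_m$ cannot be less than 2, which is the limit in (4) as $t\uparrow1$.

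Part (ii) also shows that the Lipschitz constant 1 is the exact boundary. With $1+\eta$ in its place, Theorem 2.1 fails for every choice of constants.

### 2.3 The case of norms

An *extended seminorm* is a seminorm on a subspace of $\mathbf R^n$, set to $+\infty$ elsewhere. For such an $\Omega$, let
$$\Gamma^2(\Omega,f):=E\,\mathrm{dist}^2\big(\xi,\partial\Omega(f)\big),$$
with $\Gamma=\infty$ if $\Omega(f)=\infty$. This effective dimension governs two problems.

- In denoising, $R(T_{\sigma\Omega},f)\le\sigma^2\Gamma^2(\Omega,f)$ for all $\sigma$ (see Oymak and Hassibi (2016)).
- Let $X$ be an $N\times n$ standard Gaussian matrix, with $\sqrt{N-1}\ge\Gamma(\Omega,f)+\sqrt{2x}$. With probability at least $1-e^{-x}$, the vector $f$ is the unique minimizer of $\Omega(u)$ subject to $Xu=Xf$ (Chandrasekaran et al. (2012)).

**Theorem 2.2** *(One norm for all) Let $\Omega_1,\Omega_2,\ldots$ be extended seminorms, at least one of them finite everywhere. There is a seminorm $\Omega$ on $\mathbf R^n$ such that for all $f$,*
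$$\Gamma^2(\Omega,f)\le4\inf_m\left\{\Gamma^2(\Omega_m,f)+L_m\right\}.$$

Adding $\eta|\cdot|$ makes $\Omega$ a norm and increases $\Gamma$ by at most $\eta$.

**Corollary 2.2** *(Sparse low-rank matrices) There is a seminorm $\Omega$ on the $p\times p$ matrices such that, for all $1\le r\le k\le p$ and every $f$ of rank at most $r$ with at most $k$ non-zero rows and $k$ non-zero columns,*
$$\Gamma^2(\Omega,f)\le28\,kr+12\,k\log(ep/k).$$

Oymak et al. (2015) obtain this order of measurements with a non-convex program. They show that combinations of the $\ell^1$-norm and the nuclear norm can require order $\min(k^2,rp)$, and raise the question of better convex penalties. Richard et al. (2014) come close to the non-convex order for rank-one matrices whose factors have non-zero entries of comparable size. Corollary 2.2 settles the existence question for all $k$, $r$ and $f$.

Nonlinear competitors are essential here. The rank-$r$ matrices on a $k\times k$ block cannot be covered by countably many proper subspaces of that block.

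### 2.4 A continuum of models

The proof of Theorem 2.1 discards a term that can be used to pay for a continuous family of models. We carry this out for tensors. A tensor $f\in(\mathbf R^p)^{\otimes h}$ has *multilinear rank at most $r$* if it lies in a tensor product of $h$ subspaces of dimension $r$.

**Theorem 2.3** *(Low-rank tensors) For each $h\ge2$ there is a constant $C_h$ with the following property. For every $p$ there is a seminorm $\Omega$ on $(\mathbf R^p)^{\otimes h}$ such that*
$$\Gamma^2(\Omega,f)\le C_h\,(r^h+rp)$$
*for all $1\le r\le p$ and all $f$ of multilinear rank at most $r$.*

The bound is of the order of the number of free parameters. Mu et al. (2014) reach this order by a non-convex program, while their convex program uses order $r^{\lfloor h/2\rfloor}p^{\lceil h/2\rceil}$ measurements. For $h=3$, Raskutti et al. (2019) obtain a risk bound of order $r^2p$ with the tensor nuclear norm.

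## 3. On the compatibility condition

The following version of compatibility applies to any penalty, and does not refer to coefficients.

**Definition** *A penalty $\Omega$ is* compatible *at $f^*$, with constants $a$ and $b$, if $\Omega(f^*)<\infty$ and for all $M>0$,*
$$E\sup_{|v|\le M}\left\{\langle\xi,v\rangle-\Omega(f^*+v)+\Omega(f^*)\right\}\le aM+b. \tag{5}$$

The number $a$ takes the place of $\sqrt{J\log p}/\phi$ in the theory of the Lasso, where $J$ of the $p$ variables are active and $\phi$ is the compatibility constant. For our penalties, (5) need not be assumed.

**Lemma 3.1** *(i) A seminorm $\Omega$ is compatible at every $f$, with $a=\Gamma(\Omega,f)$ and $b=0$.*

*(ii) Let $g$ satisfy (4) with $t=1/2$ and $\theta=1$. For every $f$ there is an $f^*$ with $|f^*-f|^2\le6\Delta(f)$ at which $g/\sigma$ is compatible, with $a=\sqrt{6\Delta(f)}/\sigma$ and $b=6\Delta(f)/\sigma$.*

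### 3.1 General convex losses

In this subsection, $Y_1,\ldots,Y_n$ are independent with arbitrary laws. Let the loss $\rho(u,y)$ be convex in $u\in\mathbf R$ and integrable. Assume that $u\mapsto\rho(u,y)-\rho(u,y')$ is $K$-Lipschitz for all $y,y'$. This covers logistic, hinge and quantile loss, and quadratic loss with bounded responses. Write
$$P_n\rho_f:=\frac1n\sum_{i=1}^n\rho(f_i,Y_i),\qquad P\rho_f:=EP_n\rho_f,\qquad\|f\|:=|f|/\sqrt n .$$

Let $f^0$ minimize $P\rho_f$ over a convex set $\mathbf F\subset\mathbf R^n$, and put $\mathcal E(f):=P(\rho_f-\rho_{f^0})$. We assume the margin condition
$$\mathcal E(f)\ge G(\|f-f^0\|),\quad f\in\mathbf F,$$
and let $H(v):=\sup_{u\ge0}\{uv-G(u)\}$. Given a closed convex $\mathcal F\subset\mathbf F$, let $\hat f$ be any minimizer over $\mathcal F$ of
$$P_n\rho_f+K_1\Omega(f)/n,\qquad K_1:=K\sqrt{\pi/2}.$$

**Theorem 3.1** *Let $\Omega$ be compatible at $f^*\in\mathcal F$ with constants $a$ and $b$. Fix $x>0$ and $0<\delta<1$, and put $\lambda_0:=K_1(a+\sqrt{2x})/\sqrt n$. Suppose $0<H(3\lambda_0/\delta)<\infty$. With probability at least $1-e^{-x}$,*
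$$\mathcal E(\hat f)\le(1+\delta)\left(\mathcal E(f^*)+\frac{K_1b}{n}\right)+\delta H\left(\frac{3\lambda_0}{\delta}\right). \tag{6}$$

Suppose for instance that $\mathcal F=\mathbf F=\mathbf R^n$, and that $\mathcal E(f)$ lies between two positive multiples of $\|f-f^0\|^2$. Take the penalty of Lemma 3.1(ii) with $\sigma=1$. Then (6) gives
$$\mathcal E(\hat f)\le\text{const.}\,\big(\Delta(f^0)+x\big)/n .$$
So Gaussian risk bounds for nonexpansive estimators become excess risk bounds for all these losses, with one and the same penalty. In a logistic model with $|f^0_i|\le\eta$, the assumption on $\mathcal E$ holds after adding $(|u|-\eta)_+^2$ to the loss, which does not change $K$.

The seminorms of Corollary 2.2 and Theorem 2.3 give (6) with $b=0$, for any margin function and any $f^*\in\mathcal F$.

The simplest instance is a linear model $f_\beta$ with $p$ variables. In Theorem 2.2, take the zero seminorm, together with the extended seminorms that vanish on the span of a subset of the variables and are infinite elsewhere. A subset of size $J\ge1$ has $\Gamma^2\le J$ on its span, and can be given a weight $L$ of order $J\log(ep/J)$. Then (6) is inequality (3) of van de Geer (2007), with the minimum over all $f_\beta\in\mathcal F$ and for any fixed design.

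### 3.2 Relation with other work

Bounds in terms of (2) are classical for selection and exponential weighting of projections and affine estimators (Birgé and Massart (2001), Leung and Barron (2006), Dalalyan and Salmon (2012)). Bellec and Zhang (2021) study selection among Lipschitz estimators. These procedures are in general not of the form (1). What is new in Theorem 2.1 is that the combined estimator is of that form.

The search for an optimal convex penalty is pursued, with other criteria, by Traonmilin et al. (2021) and Leong et al. (2022). Celentano and Montanari (2022) find gaps between convex penalization and Bayes procedures in proportional asymptotics. García Trillos and Sen (2024) use optimal transport for denoising, with the law of the signal as destination.

Several ingredients of the proofs are borrowed. Step 2 below adapts the change of variables behind Talagrand's (1996) transport inequality (see Cordero-Erausquin (2002)), along an interpolation in the spirit of McCann (1997). The use of code lengths for densities follows Barron and Cover (1991). Step 5 is Wald's minimax argument. The localization by convexity in the proof of Theorem 3.1 is from van de Geer (2007).

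## 4. Proofs

**Proof of Theorem 2.1.** Since $c_{1/2}=1+4\log2<4$, it suffices to prove (4). By rescaling, we may take $\sigma=1$. Let $\varphi$ be the density of $\xi$.

*Step 1: the estimator for a given prior.* Let $\nu$ be a probability measure with compact support, and let
$$q_0(y):=\int\varphi(y-f)\,d\nu(f).$$
The function $\log(q_0/\varphi)=\log\int e^{\langle f,\cdot\rangle-|f|^2/2}d\nu(f)$ is convex.

We use the contraction theorem of Caffarelli (2000), in the form of Fathi et al. (2020, Theorem 1): a probability density $e^V\varphi$, with $V$ convex and finite second moment, is pushed forward to $\varphi$ by a 1-Lipschitz gradient of a convex function. Let $S_0$ be this map for $q_0$. It is unique (Brenier (1991)), and its Jacobian $B:=\nabla S_0$ satisfies
$$q_0=\varphi(S_0)\det B\quad\text{almost everywhere} \tag{7}$$
(McCann (1997)). So almost everywhere, $B$ is symmetric and $0\prec B\preceq I$. It follows that
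$$T:=\mathrm{id}-S_0\in\mathcal P .$$

We have $T(Y)-f=\xi-S_0(Y)$. When $f$ is drawn from $\nu$, both $\xi$ and $S_0(Y)$ are standard Gaussian, so that $E|\xi-S_0(Y)|^2=2E\langle\xi,\xi-S_0(Y)\rangle$. That is,
$$\int R(T,f)\,d\nu(f)=2\int D(T,f)\,d\nu(f). \tag{8}$$
Also, for any $q\ge0$ with $\int q\le1$, the inequality $\log u\le u-1$ gives
$$\int E\log\frac q{q_0}(f+\xi)\,d\nu(f)\le0. \tag{9}$$

*Step 2: a competitor defines a density.* Let $U$ be smooth and nonexpansive, and put
$$S_U:=(1-t)S_0+t(\mathrm{id}-U),\qquad q_U:=\varphi(S_U)\det\nabla S_U .$$
Both $S_0$ and $\mathrm{id}-U$ are monotone, so $s\mapsto\langle S_U(y+sv),v\rangle$ is non-decreasing. If $B(y)$ exists and is positive definite, and $v\ne0$, this function has a positive derivative at $s=0$. Then $S_U(y+v)\ne S_U(y)$. Hence the Lipschitz map $S_U$ is injective on a set of full measure, on which $\det\nabla S_U>0$. The area formula gives $\int q_U\le1$.

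For a matrix $A$, write $M:=(1-t)B+t(I-A)$ and
$$\Lambda_t(B,A):=\log\frac{\det M}{\det B}-\mathrm{tr}(M-B).$$
By (7), almost everywhere,
$$\log\frac{q_U}{q_0}=\tfrac12|S_0|^2-\tfrac12|S_U|^2+\mathrm{div}(S_U-S_0)+\Lambda_t(B,\nabla U).$$
Evaluate this at $Y=f+\xi$, for a fixed $f$. The last term is bounded below by Lemma 4.1(i), and the others are integrable.

Gaussian integration by parts gives $E\,\mathrm{div}(S_U-S_0)=E\langle\xi,S_U-S_0\rangle$. The first three terms therefore have expectation
$$\tfrac12E|\xi-S_0|^2-\tfrac12E|\xi-S_U|^2 .$$
Now $\xi-S_0=T-f$ and $\xi-S_U=(1-t)(T-f)+t(U-f)$. By convexity of $|\cdot|^2$,
$$E\log\frac{q_U}{q_0}(Y)\ge\frac t2\big[R(T,f)-R(U,f)\big]+E\Lambda_t\big(B(Y),\nabla U(Y)\big). \tag{10}$$

*Step 3: smoothing the competitors.* Let $\tau^2:=\frac2t\log\frac1{1-t}$ and $\kappa:=\sqrt{1+\tau^2}=\sqrt{c_t}$. We construct smooth nonexpansive maps $U_m$ such that for all $f$,
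$$R(U_m,f)+\tau^2E\|\nabla U_m(f+\xi)\|_F^2\le c_tR(T_m,f), \tag{11}$$
where $\|\cdot\|_F$ is the Frobenius norm.

For $w\in\mathbf R^n$, let $J(w)$ be the unique fixed point of the strict contraction
$$y\mapsto w/\kappa+(1-1/\kappa)T_m(y).$$
Subtracting the equations for $w$ and $w'$ shows that $J$ is nonexpansive. So is $\tilde T:=T_m\circ J$.

Put $e:=T_m(f+\xi)-f$. The fixed point equation shows that $J(f+\kappa\xi-(\kappa-1)e)=f+\xi$. So $\tilde T$ takes the value $f+e$ at $f+\kappa\xi-(\kappa-1)e$, and hence
$$|\tilde T(f+\kappa\xi)-f|\le\kappa|e| .$$

Let $\xi'$ be an independent copy of $\xi$, and define $U_m(y):=E\,\tilde T(y+\tau\xi')$. This map is smooth and nonexpansive, and
$$\tau\nabla U_m(y)=E\big[(\tilde T(y+\tau\xi')-f)\,\xi'^{\,T}\big].$$
Bessel's inequality for the orthonormal variables $1,\xi'_1,\ldots,\xi'_n$ yields
$$|U_m(y)-f|^2+\tau^2\|\nabla U_m(y)\|_F^2\le E|\tilde T(y+\tau\xi')-f|^2 .$$
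Set $y=f+\xi$ and take expectations. Since $\xi+\tau\xi'$ has the law of $\kappa\xi$, we obtain (11).

*Step 4: the bound for a given prior.* Let $q:=\sum_me^{-L_m}q_{U_m}$, so that $\int q\le1$. Let
$$b(f):=\inf_m\{c_tR(T_m,f)+2L_m/t\}.$$
Lemma 4.1(i) says that $\Lambda_t(B,\nabla U_m)\ge-\frac t2\tau^2\|\nabla U_m\|_F^2$. Combine this with (10), (11) and $q\ge e^{-L_m}q_{U_m}$, and optimize over $m$. We get
$$E\log\frac q{q_0}(f+\xi)\ge\frac t2\big[R(T,f)-b(f)\big].$$
By (9), $\int R(T,f)\,d\nu\le\int b\,d\nu$. With $Q:=(R+\theta D)/(1+\theta/2)$, identity (8) turns this into
$$\int Q(T,f)\,d\nu(f)\le\int b\,d\nu. \tag{12}$$

*Step 5: removing the prior.* The set $\mathcal P$ is convex, and $Q(T,f)$ is convex in $T$. Fix $f_1,\ldots,f_N$ and $\eta>0$. The convex set
$$\{x\in\mathbf R^N:\ \text{some } T\in\mathcal P \text{ has } Q(T,f_j)\le x_j \text{ for all } j\}$$
must meet $\{x:x_j<b(f_j)+\eta\text{ for all }j\}$. Otherwise, a separating hyperplane would give a prior on $f_1,\ldots,f_N$ for which no $T\in\mathcal P$ satisfies (12). Hence the sets
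$$\mathcal P_{f,\eta}:=\{T\in\mathcal P:Q(T,f)\le b(f)+\eta\}$$
have the finite intersection property.

Each of them is compact for locally uniform convergence. Indeed, $D\ge0$ on $\mathcal P$ by monotonicity. So $R(T,f)$ is bounded on $\mathcal P_{f,\eta}$, and so is $|T(f)-f|\le\sqrt{R(T,f)}+\sqrt n$. The Arzelà–Ascoli theorem applies, $\mathcal P$ is closed, and $Q(\cdot,f)$ is continuous by dominated convergence. Any member of $\bigcap_{f,\eta}\mathcal P_{f,\eta}$ satisfies (4). □

**Proof of Corollary 2.1.** Take one competitor, with $L_1=0$. The estimator of Step 1 does not depend on $t$, so we may let $t\downarrow0$ in (12) before applying Step 5. □

**Proof of Lemma 2.1.** The map $S:=\mathrm{id}-T$ is monotone.

(i) Under the prior $N(0,(\kappa^2-1)I)$, we have $Y=\kappa\zeta$ with $\zeta$ standard Gaussian. The posterior mean is $Y-\zeta/\kappa$, so the average risk of $T$ equals
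$$n(1-\kappa^{-2})+E|S(\kappa\zeta)-\zeta/\kappa|^2 .$$
By the Cauchy–Schwarz inequality and monotonicity,
$$\sqrt{nE|S(\kappa\zeta)|^2}\ge E\langle S(\kappa\zeta),\zeta\rangle\ge E\langle S(\zeta),\zeta\rangle\ge n-\sqrt{nR(T,0)} .$$
Now let $\kappa\to\infty$.

(ii) Let $r^2$ be the maximal risk. We may assume $r^2\le2\log n$. For fixed $y$,
$$E\langle S(n^2e_k+\xi)-S(y),\ n^2e_k+\xi-y\rangle\ge0 .$$
We have $|ES(n^2e_k+\xi)|\le r$ and $E|S(n^2e_k+\xi)|^2\le(\sqrt n+r)^2$. Moreover, $|S(y)|\le2|y|+r+\sqrt n$. Dividing by $n^2$, we find
$$\langle S(y),e_k\rangle\le r+O(1/n)$$
uniformly in $|y|\le2\sqrt n$.

So for large $n$, $\langle T(\xi),e_k\rangle\ge1$ whenever $\xi_k\ge r+2$ and $|\xi|\le2\sqrt n$. Therefore
$$2\log n\ge R(T,0)\ge n\left[\Pr(\xi_1\ge r+2)-e^{-n/2}\right],$$
which forces $r^2\ge(2-o(1))\log n$.

For the last claim, consider the balls of radius $s:=n^2/2$ around the points of $\Theta_n$. Let the estimator be the identity outside them. Inside a ball, move a point at distance $u$ from the center radially to distance $((1+\eta)u-\eta s)_+$. This map is $(1+\eta)$-Lipschitz. Its error on $\Theta_n$ is at most $(1+\eta)|\xi|$, and vanishes if $|\xi|\le\eta s/(1+\eta)$. □

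**Proof of Theorem 2.2.** Let $\sigma=1$ and $T_m:=T_{\Omega_m}$. If $z\in\partial\Omega_m(f)$, then $T_m(f+z)=f$. Hence $R(T_m,f)\le\Gamma^2(\Omega_m,f)$. In view of Theorem 2.1, it suffices to prove the following.

*Claim. Let $b$ be finite, with $b(cf)=b(f)$ for all $c\neq0$. If some $T\in\mathcal P$ has $R(T,\cdot)\le b$, then some seminorm $\Omega$ has $\Gamma^2(\Omega,\cdot)\le b$.*

Let $S:=\mathrm{id}-T$, and let $\mathcal K$ be the closed convex hull of its range. Write $\mathcal K(f)$ for the set of maximizers of $\langle\cdot,f\rangle$ on $\mathcal K$. For all $y$ and $j$,
$$\langle S(jf+\xi)-S(y),\ jf+\xi-y\rangle\ge0 .$$
Dividing by $j$ shows that every limit point of $S(jf+\xi)$, as $j\to\infty$, lies in $\mathcal K(f)$. By Fatou's lemma,
$$E\,\mathrm{dist}^2(\xi,\mathcal K(f))\le E\liminf_j|\xi-S(jf+\xi)|^2\le\liminf_jR(T,jf)\le b(f).$$

In particular $\mathcal K(f)$ is non-empty for every $f$, so $\mathcal K$ is bounded. The support function $\Omega$ of $(\mathcal K-\mathcal K)/2$ is a seminorm, and $\partial\Omega(f)$ contains $(\mathcal K(f)-\mathcal K(-f))/2$. Thus
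$$\mathrm{dist}(\xi,\partial\Omega(f))\le\tfrac12\mathrm{dist}(\xi,\mathcal K(f))+\tfrac12\mathrm{dist}(-\xi,\mathcal K(-f)),$$
and the claim follows. □

**Proof of Corollary 2.2.** Let $m$ run over all $k\times k$ blocks, $1\le k\le p$. Let $\Omega_m$ be $2\sqrt k$ times the nuclear norm on matrices supported in the block, and $+\infty$ elsewhere. Take $e^{-L_m}:=2^{-k}\binom pk^{-2}$, so that $L_m\le3k\log(ep/k)$.

Let $f$ be supported in the block, with rank $r'\le r$ and matrices of singular vectors $U,V$. Outside the block, the subgradients of $\Omega_m$ at $f$ are unrestricted. Inside it, they are $2\sqrt k(UV^T+W)$, with $U^TW=0$, $WV=0$ and $\|W\|_{\rm op}\le1$. The two linear constraints have codimension at most $2kr$. So, with $\xi_m$ the block of $\xi$,
$$\Gamma^2(\Omega_m,f)\le2kr+4kr+kE\big(\|\xi_m\|_{\rm op}-2\sqrt k\big)_+^2\le7kr .$$
The last step uses that $\|\xi_m\|_{\rm op}$ has mean at most $2\sqrt k$ and variance at most 1. Now apply Theorem 2.2. □

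**Proof of Theorem 2.3.** Let $\sigma=1$ and $t=1/2$. The letter $C$ denotes constants depending only on $h$.

By Step 5 and the Claim, it suffices to find, for each finitely supported prior, a $T\in\mathcal P$ whose average risk is at most the average of $C(r^h+rp)$. Here $r\ge1$ is the smallest bound on the multilinear rank of $f$.

Average the prior over orthogonal transformations of the $h$ modes, and let $T$ be the estimator of Step 1 for the resulting $\nu$. By uniqueness, $S_0$ commutes with these transformations. So $R(T,\cdot)$ is invariant, and it is enough to bound $\int R(T,f)\,d\nu$.

The competitors are indexed by $m=(r,X_1,\ldots,X_h)$, where the $X_k$ are $p\times r$ matrices. Let $P_m$ be the orthogonal projection onto the tensor product of their ranges. Under the probability measure $\Pi$, let $r$ have mass proportional to $2^{-r}$, and let the $X_k$ be independent standard Gaussian matrices. Put $q:=\int q_{P_m}\,d\Pi(m)$. By (9), we need only prove
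$$E\log\frac q{q_0}(f+\xi)\ge\tfrac18R(T,f)-C(r^h+rp) \tag{13}$$
for each $f$ of multilinear rank at most $r$.

In each mode, use as a basis the left singular vectors of the corresponding unfolding of $f$. Then $f\in V:=(\mathbf R^r)^{\otimes h}$. Let $f_{ki}$ be the slice of $f$ whose $k$-th index equals $i$. For fixed $k$ these slices are orthogonal. Put
$$s_{ki}:=|f_{ki}|,\qquad\varepsilon_{ki}:=\min(1,\sqrt p/s_{ki}),\qquad\mathcal I:=\{(k,i):s_{ki}>\sqrt p\}.$$

*The cost of locating $f$.* Define a law $\Pi_f$ on indices with this value of $r$ by
$$X_k=\begin{pmatrix}Q_k\\A_kQ_k\end{pmatrix},\qquad Q_k=\sqrt p\,(I+Q_k^0),\qquad A_k=A_k^0\,\mathrm{diag}(\varepsilon_{k1},\ldots,\varepsilon_{kr}).$$
Here the $Q_k^0$ and $A^0_k$ are independent, and uniform on the operator norm balls of radius $1/2$ and $(2h)^{-1/2}$ respectively.

For $a,b\le p$, a standard Gaussian $a\times b$ matrix has density at most 1, and norm at most $4\sqrt p$ with probability at least $1/2$. So the unit operator norm ball has volume at least $(8\sqrt p)^{-ab}$. The map $(Q_k,A_k)\mapsto X_k$ has Jacobian $|\det Q_k|^{p-r}\ge(\sqrt p/2)^{r(p-r)}$. Therefore $X_k$ has density at most $C^{rp}\prod_i\varepsilon_{ki}^{-(p-r)}$. Since also $\|X_k\|_F^2\le5rp$,
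$$\log\frac{d\Pi_f}{d\Pi}\le(p-r)\sum_{\mathcal I}\log\frac{s_{ki}}{\sqrt p}+Crp. \tag{14}$$

Let $m$ be drawn from $\Pi_f$. For $v\in V$, with unfoldings $v_{(k)}$ having $r$ rows, we have $|v-P_mv|^2\le\sum_k\|A_kv_{(k)}\|_F^2$. Taking $v=f$ gives
$$R(P_m,f)\le r^h+rp/2. \tag{15}$$
For general $v\in V$ we get $|v-P_mv|^2\le|v|^2/2$. As $V$ and the range of $P_m$ have equal dimension, this implies $|P_mw|^2\le|w|^2/2$ for all $w\perp V$.

*The gain from the Jacobian.* For $(k,i)\in\mathcal I$ and $a>r$, let $w_{kia}$ be the tensor whose slice $a$ in mode $k$ is $f_{ki}/s_{ki}$, all its other slices in that mode being zero. These at most $hrp$ tensors are orthonormal, and orthogonal to $V$.

Let $z:=ES_0(f+\xi)$, so that $|z|^2\le R(T,f)$. Let $\mathsf G$ generate the rotations of mode $k$ that turn $e_i$ towards $e_a$. Then $\mathsf Gf=s_{ki}w_{kia}$. Differentiating the equivariance of $f\mapsto ES_0(f+\xi)$ gives $(EB(f+\xi))\,\mathsf Gf=\mathsf Gz$. Hence
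$$E\langle B(f+\xi)w_{kia},w_{kia}\rangle\le|z_{ki}|/s_{ki} .$$
By Lemma 4.1(ii) and Jensen's inequality,
$$E\Lambda_{1/2}(B(f+\xi),P_m)\ge(p-r)\sum_{\mathcal I}\log\frac{s_{ki}}{|z_{ki}|}-r^h-2hrp. \tag{16}$$

*Conclusion.* Again by Jensen's inequality,
$$\log\frac q{q_0}\ge\int\left[\log\frac{q_{P_m}}{q_0}-\log\frac{d\Pi_f}{d\Pi}\right]d\Pi_f(m).$$
Take expectations and insert (10), (14), (15) and (16). The singular values $s_{ki}$ cancel, leaving
$$E\log\frac q{q_0}(f+\xi)\ge\tfrac14R(T,f)-(p-r)\sum_{\mathcal I}\log\frac{|z_{ki}|}{\sqrt p}-C(r^h+rp).$$
Finally, $\log u\le u^2/(8h)+C$, while $|\mathcal I|\le hr$ and $\sum_{\mathcal I}|z_{ki}|^2\le hR(T,f)$. This proves (13). □

**Proof of Lemma 3.1.** (i) For $z\in\partial\Omega(f)$, the expression in braces in (5) is at most $\langle\xi-z,v\rangle$.

(ii) Let $\hat f:=T_g(Y)$ and $f^*:=E\hat f$. Both $R(T_g,f)$ and $D(T_g,f)$ lie in $[0,6\Delta(f)]$, and $|f^*-f|^2\le R(T_g,f)$. Since $z:=Y-\hat f\in\partial g(\hat f)$,
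$$\langle\sigma\xi,v\rangle-g(f^*+v)\le\langle\hat f-f,v\rangle+\langle z,\hat f-f^*\rangle-g(\hat f).$$
The variable $g(\hat f)$ is integrable, by (1) and because $g$ has an affine minorant. So $g(f^*)\le Eg(\hat f)<\infty$. Moreover,
$$E\langle z,\hat f-f^*\rangle=D(T_g,f)-E|\hat f-f^*|^2\le D(T_g,f).$$
Add $g(f^*)$, take the supremum over $|v|\le M$, take expectations, and divide by $\sigma$. □

**Proof of Theorem 3.1.** Put
$$\varepsilon^*:=\mathcal E(f^*)+K_1b/n+H(3\lambda_0/\delta),\qquad M:=\delta\varepsilon^*/\lambda_0,$$
and
$$\mathbf Z:=\sup_{f\in\mathcal F,\ \|f-f^*\|\le M}\left\{n(P-P_n)(\rho_f-\rho_{f^*})-K_1[\Omega(f)-\Omega(f^*)]\right\}.$$

*The stochastic part.* Write $v=f-f^*$. Symmetrize with independent copies $Y_i'$ and random signs $\epsilon_i$. This replaces the first term by $\sum_i\epsilon_i\psi_i(v_i)$, where the $\psi_i$ are $K$-Lipschitz given both samples.

The contraction inequality of Meir and Zhang (2003) states that, for such $\psi_i$ and any offset $c$,
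$$E\sup_v\Big\{\sum_i\epsilon_i\psi_i(v_i)+c(v)\Big\}\le E\sup_v\Big\{K\sum_i\epsilon_iv_i+c(v)\Big\}.$$
By Jensen's inequality, the right side does not decrease when $K\epsilon_i$ is replaced by $K_1\xi_i$. So (5) gives $E\mathbf Z\le K_1(a\sqrt nM+b)$.

If $v$ attains the supremum, then changing $Y_i$ lowers $\mathbf Z$ by at most $K|v_i|$. The squares of these bounds sum to at most $K^2nM^2$. By Boucheron et al. (2013, Theorem 6.7), $\mathbf Z\le E\mathbf Z+KM\sqrt{2nx}$ with probability at least $1-e^{-x}$. On this event,
$$\mathbf Z/n\le\lambda_0M+K_1b/n .$$

*The deterministic part.* Let $\tilde f$ be the point on the segment from $f^*$ to $\hat f$ at distance $\min(M,\|\hat f-f^*\|)$ from $f^*$. By convexity, its penalized empirical risk is at most that of $f^*$. Thus
$$\mathcal E(\tilde f)\le\mathcal E(f^*)+K_1b/n+\delta\varepsilon^*. \tag{17}$$
The triangle inequality and the margin condition give
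$$\frac{3\lambda_0}\delta\|\tilde f-f^*\|\le\mathcal E(\tilde f)+\mathcal E(f^*)+2H\left(\frac{3\lambda_0}\delta\right)\le(2+\delta)\varepsilon^*<\frac{3\lambda_0}\delta M .$$
So $\tilde f=\hat f$, and (17) is (6). □

**Lemma 4.1** *(Determinant lemma) Let $B$ be symmetric and positive definite, and let $0<t<1$.*

*(i) If $\|A\|_{\rm op}\le1$, then*
$$\Lambda_t(B,A)\ge-\|A\|_F^2\log\frac1{1-t}.$$

*(ii) Let $P$ be an orthogonal projection of rank $d$. Let $W$ have orthonormal columns $w_1,\ldots,w_N$, with $W^TPW\preceq I/2$. Then*
$$\Lambda_{1/2}(B,P)\ge-\sum_{j=1}^N\log\langle Bw_j,w_j\rangle-d-2N .$$

**Proof.** (i) Adding a skew-symmetric matrix to a positive definite one preserves the trace and does not decrease the determinant. So we may replace $A$ by its symmetric part.

Let $M_s:=(1-s)B+s(I-A)$, which is positive definite for $0\le s\le t$. Then
$$-\frac{d}{ds}\Lambda_s(B,A)=\frac1{1-s}\,\mathrm{tr}\big[(I-M_s^{-1})(I-A-M_s)\big].$$
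Take an orthonormal eigenbasis of $M_s$, with eigenvalues $\mu_i$. Let $d_i\ge0$ be the diagonal entries of $I-A$ in this basis. The trace equals
$$\sum_i\left(1+d_i-\mu_i-\frac{d_i}{\mu_i}\right)\le\sum_i(1-\sqrt{d_i})^2\le\sum_i(1-d_i)^2\le\|A\|_F^2 .$$
Integrate from $0$ to $t$, using $\Lambda_0=0$.

(ii) Let $\alpha_1\ge\cdots\ge\alpha_{n-d}>0$ be the eigenvalues of the compression of $B^{-1}$ to the kernel of $P$, with orthonormal eigenvectors $x_j$. By the Cauchy–Schwarz inequality, $\mathrm{tr}\,B\ge\sum_j\langle Bx_j,x_j\rangle\ge\sum_j1/\alpha_j$. Therefore
$$\Lambda_{1/2}(B,P)\ge-d\log2+\sum_j\left[\log\frac{1+\alpha_j}2-\frac12\left(1-\frac1{\alpha_j}\right)\right].$$
Each bracket is non-negative, since $(1+\alpha)/2\ge\sqrt\alpha$. Each is also at least $\log\alpha_j-\log2-\frac12$.

Now $B^{-1}\succeq W(W^TBW)^{-1}W^T$. Compress both sides to the kernel of $P$ and compare the $N$ largest eigenvalues. With Hadamard's inequality, this gives
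$$\prod_{j\le N}\alpha_j\ge\frac{\det(W^T(I-P)W)}{\det(W^TBW)}\ge\frac{2^{-N}}{\prod_j\langle Bw_j,w_j\rangle}.$$
The result follows because $2\log2+\frac12<2$. □

## REFERENCES

Barron, A.R. and Cover, T.M. (1991) "Minimum complexity density estimation", *IEEE Trans. Inform. Theory* 37.

Bellec, P.C. (2018) "The noise barrier and the large signal bias of the Lasso and other convex estimators", arXiv:1804.01230.

Bellec, P.C. and Zhang, C.-H. (2021) "Second-order Stein: SURE for SURE and other applications in high-dimensional inference", *Ann. Statist.* 49.

Birgé, L. and Massart, P. (2001) "Gaussian model selection", *J. Eur. Math. Soc.* 3.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*, Oxford University Press.

Brenier, Y. (1991) "Polar factorization and monotone rearrangement of vector-valued functions", *Comm. Pure Appl. Math.* 44.

Caffarelli, L.A. (2000) "Monotonicity properties of optimal transportation and the FKG and related inequalities", *Comm. Math. Phys.* 214.

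Celentano, M. and Montanari, A. (2022) "Fundamental barriers to high-dimensional regression with convex penalties", *Ann. Statist.* 50.

Chandrasekaran, V., Recht, B., Parrilo, P.A. and Willsky, A.S. (2012) "The convex geometry of linear inverse problems", *Found. Comput. Math.* 12.

Cordero-Erausquin, D. (2002) "Some applications of mass transport to Gaussian-type inequalities", *Arch. Ration. Mech. Anal.* 161.

Dalalyan, A.S., Hebiri, M. and Lederer, J. (2017) "On the prediction performance of the Lasso", *Bernoulli* 23.

Dalalyan, A.S. and Salmon, J. (2012) "Sharp oracle inequalities for aggregation of affine estimators", *Ann. Statist.* 40.

Fathi, M., Gozlan, N. and Prod'homme, M. (2020) "A proof of the Caffarelli contraction theorem via entropic regularization", *Calc. Var. Partial Differential Equations* 59.

García Trillos, N. and Sen, B. (2024) "A new perspective on denoising based on optimal transport", *Inf. Inference* 13.

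Leong, O., O'Reilly, E., Soh, Y.S. and Chandrasekaran, V. (2022) "Optimal regularization for a data source", arXiv:2212.13597.

Leung, G. and Barron, A.R. (2006) "Information theory and mixing least-squares regressions", *IEEE Trans. Inform. Theory* 52.

McCann, R.J. (1997) "A convexity principle for interacting gases", *Adv. Math.* 128.

Meir, R. and Zhang, T. (2003) "Generalization error bounds for Bayesian mixture algorithms", *J. Mach. Learn. Res.* 4.

Moreau, J.-J. (1965) "Proximité et dualité dans un espace hilbertien", *Bull. Soc. Math. France* 93.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014) "Square deal: lower bounds and improved relaxations for tensor recovery", *ICML 2014*.

Oymak, S. and Hassibi, B. (2016) "Sharp MSE bounds for proximal denoising", *Found. Comput. Math.* 16.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y.C. and Hassibi, B. (2015) "Simultaneously structured models with application to sparse and low-rank matrices", *IEEE Trans. Inform. Theory* 61.

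Raskutti, G., Yuan, M. and Chen, H. (2019) "Convex regularization for high-dimensional multiresponse tensor regression", *Ann. Statist.* 47.

Richard, E., Obozinski, G. and Vert, J.-P. (2014) "Tight convex relaxations for sparse matrix factorization", arXiv:1407.5158.

Talagrand, M. (1996) "Transportation cost for Gaussian and other product measures", *Geom. Funct. Anal.* 6.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021) "A theory of optimal convex regularization for low-dimensional recovery", arXiv:2112.03540.

van de Geer, S.A. (2007) "The deterministic Lasso", *JSM Proceedings*.

Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2017) "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators", *Electron. J. Stat.* 11.
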